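# Minimizing the Sum of Inner Angles of a Tour: Nearly Tight Approximation Bounds for the MaxAngle TSP

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum angular-metric traveling salesman problem (MaxAngle TSP) asks for a tour through $n$ points in the plane with the largest total turning angle or, equivalently, with the smallest sum of inner angles. For odd $n$ this smallest sum is known to be $\pi$. We study the case of even $n$.

First, we show that for every fixed $\varepsilon\in(0,1)$ it is NP-hard to distinguish instances whose smallest sum is at most $n^{-1+\varepsilon}$ from instances where it exceeds $\pi$. This holds even for points in general position with polynomially bounded integer coordinates. Unless P = NP, the sum of inner angles therefore cannot be approximated within a factor of $n^{1-\varepsilon}$ in polynomial time.

Second, we show that the exponent 1 is the right one. For every fixed $\varepsilon>0$ we give a polynomial time algorithm with ratio $O(n^{1+\varepsilon})$ for arbitrary rational points.

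Finally, we prove that every even point set has a tour whose inner angles sum to at most $2\pi-4\pi/(n+2)$. Hence the regular $n$-gon is a worst case instance up to an additive error of $O(n^{-2})$.

**Keywords:** Traveling Salesman Problem, Turning Angle, Hardness of Approximation, Dynamic Programming

**MSC2020:** 90C27, 68Q17, 68W25, 52C35

## 1 Introduction

In a quadratic traveling salesman problem the cost paid at a vertex depends on both of its neighbors in the tour. The basic geometric example charges the angle between the two tour edges. Aichholzer, Fischer, Fischer, Meier, Pferschy, Pilz and Staněk [2] introduced the version in which the tour should turn as much as possible. They solved it completely for an odd number of points.

For an even number of points they left two questions open: the complexity of the problem and the form of its worst case instances. We answer the first by determining the best polynomial time approximation ratio for the sum of inner angles up to a factor of $n^{\varepsilon}$, assuming P ≠ NP. For the second we determine the worst case value up to $O(n^{-2})$.

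### 1.1 Problem definition and related literature

Let $P$ be a set of $n\ge3$ points in the plane. A *tour* $T$ is a cyclic ordering of $P$ in which consecutive points are joined by segments. The segments may cross or overlap. If $v$ has the neighbors $u$ and $w$, its *inner angle* is the angle in $[0,\pi]$ between $u-v$ and $w-v$.

As in [2], the sum of all inner angles is called the *reverse objective value* $\widehat f(T)$. The total turning angle is $f(T)=n\pi-\widehat f(T)$, so the MaxAngle TSP asks for a tour attaining

$$\mathrm{OPT}(P):=\min_T \widehat f(T).$$

All approximation ratios below refer to $\widehat f$. Points are in *general position* if no three are collinear.

The following facts are proved in [2, Lemmas 4 and 6, Theorems 5 and 7].

- If $n$ is odd, then $\mathrm{OPT}(P)=\pi$, and an optimal tour can be constructed in $O(n\log n)$ time.
- If $n$ is even, then $0\le \mathrm{OPT}(P)\le2\pi$.
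- For the regular $n$-gon with $n$ even, $\mathrm{OPT}(P)\ge 2\pi-4\pi/n$.

These facts give no approximation ratio for even $n$, since the optimum can be arbitrarily close to zero. The complexity of the even case was stated as open again in 2026 by Staněk and Arustamyan [12], who apply the MaxAngle TSP to Euclidean maximum weight matching.

The opposite problem, minimizing the total turning angle, is NP-hard and has an $O(\log n)$-approximation [1]. Tours with restrictions on the individual angles are studied in [3, 6, 9]. Hardness results for covering points by lines and for related tour problems appear in [5].

### 1.2 Our contribution

Section 3 shows that it is NP-hard to decide whether an even instance has a tour as good as the odd value $\pi$. This remains true under the promise that the optimum is either larger than $\pi$ or at most $n^{-1+\varepsilon}$ (Theorem 3). It follows that the ratio $n^{1-\varepsilon}$ is out of reach unless P = NP.

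Section 4 gives a nearly matching algorith. It has ratio $O(n^{1+\varepsilon})$ in polynomial time and ratio $O(n)$ in quasi-polynomial time (Theorem 8). Its main step is an exchange argument. A tour with nearly parallel edges can be rearranged so that every part of a fixed recursive partition of $P$ is left by only a few kinds of edges. Such a tour can be found by dynamic programming.

In Section 5 we replace the upper bound $2\pi$ by $2\pi-4\pi/(n+2)$ (Theorem 9). For points in general position a tour meeting this bound is found in $O(n\log n)$ time.

Section 2 contains a lemma used in both complexity results, and Section 6 lists the remaining questions.

## 2 Edge directions

From now on $n\ge4$ is even. We color the vertices of a tour alternately as *sources* and *sinks*, and direct every edge from its source to its sink. The direction of an edge is a point of the unit circle.

**Lemma 1.** *The inner angle at a vertex is the angle between the directions of its two edges. If $\widehat f(T)<2\pi$, then all edge directions of $T$ lie in an arc of length at most $\widehat f(T)/2$.*

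*Proof.* The two edges at a vertex both leave it or both enter it, which gives the first statement. Joining the directions of consecutive edges by shortest arcs therefore yields a closed curve of length $\widehat f(T)$ on the unit circle. If this length is below $2\pi$, the curve has winding number zero and lifts to a closed curve in $\mathbb R$. Such a curve traverses its range at least twice. □

## 3 Hardness of approximation

The reduction places many copies of a hard point set far apart on a vertical line. A good tour can pass from one copy to another only through a limited supply of distant points. The supply is sufficient when the tour collects three collinear points at each visit.

### 3.1 Partitions into collinear triples

We reduce from *Restricted Exact Cover by 3-Sets*, which is NP-complete [10]. An instance consists of sets $S_1,\dots,S_N\subseteq\{1,\dots,N\}$ of size three such that every element lies in exactly three sets. Here $N$ is divisible by 3. The question is whether some of the sets partition $\{1,\dots,N\}$.

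We may assume that $N$ is large. Put $k:=4N/3$ and $M:=33N^2$.

The next lemma is a geometric form of partitioning the edges of a bipartite graph into stars with three edges. See [7] for hardness results of this kind.

**Lemma 2.** *In polynomial time one can construct a set $Q\subseteq\{1,\dots,M\}^2$ of $3k$ points, no five of them collinear, with the following properties.*

1. *If an exact cover exists, then $Q$ can be partitioned into $N$ horizontal and $N/3$ vertical triples.*
2. *Otherwise $Q$ has no partition into collinear triples.*

*Proof.* For each element $i$ create a row of four points at a height $y_i$. These are the three points $(j,y_i)$ with $i\in S_j$ and the point $(N+i,y_i)$.

Choose the heights one after another so that no new point lies on a non-vertical line through two earlier points. There are at most $8N^2$ such lines, and each excludes at most four heights. Thus a height $y_i\le M$ is always available. The only lines containing three or more points are then the $N$ rows and the columns $1,\dots,N$.

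Given an exact cover, take the columns of its sets and the three remaining points of each row.

Conversely, in a partition into collinear triples the point $(N+i,y_i)$ must belong to a triple of its row. Exactly one point of that row is left for a column triple. So the columns used form an exact cover. □

### 3.2 The gap

**Theorem 3.** *For every fixed $\varepsilon\in(0,1)$ it is NP-hard to distinguish sets $P$ of even size $n$ with $\mathrm{OPT}(P)\le n^{-1+\varepsilon}$ from those with $\mathrm{OPT}(P)>\pi$. This holds for points in general position with integer coordinates of absolute value at most $n^{20}$.*

*Proof.* Set

$$h:=(kM)^{\lceil 6/\varepsilon\rceil},\qquad m:=72khM^2,\qquad n:=4km+2,\qquad \theta:=\arctan(1/h).$$

The numbers $h$, $m$ and $n$ are polynomial in $N$, and $1/n\le\theta\le1/h$.

The linear map $\varphi(u,v):=(h(u+v),v)$ sends rows to lines of direction $0$ and columns to lines of direction $\theta$. The set $\varphi(Q)$ has diameter at most $3hM\le n$. Since $\det\varphi=h$, three non-collinear points of $\varphi(Q)$ span a triangle of area at least $h/2$. Every angle $\alpha$ of this triangle therefore satisfies

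$$\alpha\ge\sin\alpha\ge\frac{1}{9hM^2}.\tag{1}$$

The instance consists of the following $n$ points:

- the *clusters* $\varphi(Q)+(0,in^3)$ for $i=1,\dots,m$;
- the *row relays* $n^6(-h,0)+(0,j)$ for $j=1,\dots,mN$;
- the *column relays* $n^6(-h,-1)+(0,j)$ for $j=1,\dots,mN/3$;
- the points $p^+:=n^9(h,1)$ and $p^-:=n^{12}(-h,1)$.

There are $km$ relays, and all cluster points have norm at most $n^4$. Up to an error of $O(n^{-2})$, the directions between the parts are as follows.

| From | To | Direction |
|---|---|---|
| a row relay | a cluster | $0$ |
| a column relay | a cluster | $\theta$ |
| a relay or a cluster | $p^+$ | $\theta$ |
| $p^-$ | any other point | $-\theta$ |
| a cluster | another cluster | $\pm\pi/2$ |

**Case 1: an exact cover exists.** Partition every cluster as in Lemma 2. Assign a separate row relay to each row triple and a separate column relay to each column triple. A triple $\{a,b,b'\}$ with leftmost point $a$ and relay $z$ gives the block $(z,b,a,b')$, in which $z$ and $a$ are sources.

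Visit all row blocks, then all column blocks, then $p^-$ and finally $p^+$. Up to the stated errors, the edge direction is piecewise constant along this tour and passes through the values $0,\theta,-\theta,\theta,0$. Lemma 1 gives

$$\mathrm{OPT}(P)\le6\theta+O(1/n).\tag{2}$$

**Case 2: no exact cover exists.** We claim that

$$\mathrm{OPT}(P)>\pi+\theta.\tag{3}$$

Suppose that $\widehat f(T)\le\pi+\theta$, and choose the colors so that $p^-$ is a source. By Lemma 1 all edge directions lie in an arc $J$ of length at most $(\pi+\theta)/2$.

The edges at $p^-$ show that $J$ contains a direction $-\theta+O(n^{-2})$. The point $p^+$ has a neighbor other than $p^-$. The corresponding edge has direction $\theta+O(n^{-2})$, because $J$ is too short to contain the opposite direction. Consequently every direction in $J$ has absolute value at most $\pi/2-\theta/2+O(n^{-2})$. So every edge points to the right, and no edge joins two different clusters.

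A *visit* is a maximal subpath of $T$ inside one cluster. Each visit is followed by a relay or by $p^\pm$, so there are at most $km+2$ visits. Call a cluster *tame* if it contains no neighbor of $p^+$ and each of its visits is collinear.

Both ends of a visit to a tame cluster are joined to points on their left, so both are sinks. The visit therefore has an odd number of points, and this number is 1 or 3. By Lemma 2 not all visits to the cluster have three points. Hence a tame cluster has at least $k+1$ visits.

It follows that at least

$$m-\frac{km+2}{k+1}=\frac{m-2}{k+1}$$

clusters are not tame. At most two clusters contain a neighbor of $p^+$. Thus at least $m/(2k)$ clusters contain three consecutive non-collinear points of $T$. By (1),

$$\widehat f(T)\ge\frac m{2k}\cdot\frac1{9hM^2}=4>\pi+\theta.$$

This contradiction proves (3).

**General position.** Multiply all coordinates by $n^5$. Then move the points one at a time by vectors in $\{0,\dots,n^2\}^2$, avoiding all lines through two points already placed. This is possible because there are fewer than $n^2$ such lines, and each contains at most $n^2+1$ of the $(n^2+1)^2$ candidates.

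Every direction changes by $O(n^{-3})$, so the value of every tour changes by $O(n^{-2})$. All coordinates stay below $n^{20}$ in absolute value.

In Case 2 the optimum still exceeds $\pi$. In Case 1 it is at most

$$\frac7h\le\frac{7\cdot289\,k^2M^2}{n}\le n^{-1+\varepsilon},$$

since $n^\varepsilon\ge h^\varepsilon\ge(kM)^6$. □

**Corollary 4.** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial time algorithm for even $n$ approximates the minimum of $\widehat f$ within a factor of $n^{1-\varepsilon}$. Nor does any approximate the maximum of $f$ within an additive error of $\pi-\varepsilon$.*

*Proof.* For large instances of the first kind in Theorem 3, either algorithm would return a tour with $\widehat f\le\pi-\varepsilon/2$. Instances of the second kind have no such tour. Evaluating $\widehat f$ to constant accuracy separates the two cases. □

## 4 An approximation algorithm

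Write $x(p)$ and $y(p)$ for the coordinates of a point $p$. An ordered pair $(a,b)$ is *$K$-flat* if

$$x(a)<x(b)\qquad\text{and}\qquad |y(b)-y(a)|\le K\,\bigl(x(b)-x(a)\bigr).$$

An alternately colored path or tour is *$K$-flat* if each of its edges, read from source to sink, is $K$-flat. An ordered pair of sets $(U,U')$ is *$K$-flat* if every pair in $U\times U'$ is.

Throughout this section $r$ is an integer with $2\le r\le n$, and

$$K:=80r,\qquad t:=\frac{\log n}{\log r}.$$

We show how to find a $K$-flat tour whenever a $1$-flat tour exists. The approximation ratio is derived from this in Section 4.4.

### 4.1 Rearranging a flat tour

Scale $P$ uniformly so that distinct $x$-coordinates differ by at least 1. For $j\ge0$ put $w_j:=r^j$ and $H_j:=r^{j+1}$. The *span* of an edge $(a,b)$ is $x(b)-x(a)$. The edge has *level* $j$ if its span lies in $[w_j,H_j)$.

A *gate* of level $j$ is given by a number $g$ and a closed interval $Y$ of length $20H_j$, called its *range*. Its *source side* and *sink side* are

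$$(-\infty,\,g+w_j/8]\times Y\qquad\text{and}\qquad[g+3w_j/8,\,\infty)\times Y.$$

These two sides form a $K$-flat pair, since $20H_j/(w_j/4)=80r$.

**Lemma 5.** *If $P$ has a $1$-flat tour, then it has an alternately colored tour $T^*$ whose edges have positive span and can be assigned to gates with the following properties.*

1. *An edge $(a,b)$ of level $j$ is assigned to a gate of level $j$. All points within $\ell_\infty$-distance $w_j/8$ of $a$ lie in the source side of this gate. The same holds for $b$ and the sink side.*
2. *For each level, every real number lies in the ranges of at most 126 of the gates used.*

*Proof.* Regard the $1$-flat tour as a cycle of $n$ *slots*, alternately sources and sinks, each holding one point. We permute the points among the slots. The *original height* of a slot is the $y$-coordinate of the point it holds initially. For $j\ge0$ and $i\in\mathbb Z$, let $X_{j,i}$ be the set of slots with original height in $[iH_j,(i+2)H_j)$.

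To *sort* $X_{j,i}$, repeat the following step as long as possible. If a source slot of $X_{j,i}$ holds a point $a$, a sink slot of $X_{j,i}$ holds a point $b$, and $x(a)-x(b)\ge w_j$, then exchange $a$ and $b$.

An exchange moves a source slot to the left and a sink slot to the right, each by at least $w_j$. So sorting terminates, and the span of an edge never decreases.

Process the levels in increasing order. At level $j$, first sort all $X_{j,i}$ with $i$ even, and then all with $i$ odd. No exchange is possible once $w_j$ exceeds the width of $P$. Let $T^*$ be the final tour. We record two facts.

*Vertical movement.* In each of the two rounds of level $j$, points are permuted within pairwise disjoint sets of slots. The original heights in each set differ by less than $2H_j$. A round therefore increases the largest difference between the current and the original height of a slot by at most $2H_j$. After level $j$ this difference is at most

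$$\sum_{l\le j}4H_l\le8H_j.\tag{4}$$

*Horizontal order.* Suppose $X_{j,i}$ contains a sink. Let $c_{j,i}$ be the smallest $x$-coordinate of its sinks immediately after it is sorted. At that time

$$x\le c_{j,i}+w_j\ \text{ for its sources},\qquad x\ge c_{j,i}\ \text{ for its sinks}.\tag{5}$$

Sources only move left and sinks only move right, so (5) also holds in $T^*$.

Now let $(a,b)$ be an edge of $T^*$ of level $j$. Neither of its slots moved at a higher level, since such a move would have added at least $w_{j+1}=H_j$ to its span.

Initially this edge was $1$-flat and had span less than $H_j$. The original heights of its slots thus differ by less than $H_j$, and both slots belong to some $X_{j,i}$. By (4),

$$y(a),\,y(b)\in[(i-8)H_j,\,(i+10)H_j].$$

By (5), the interval $[x(a),x(b)]$ meets $[c_{j,i},c_{j,i}+w_j]$. Its length is at least $w_j$, so it has a subinterval of length $w_j$ inside $[c_{j,i}-w_j,\,c_{j,i}+2w_j]$. Hence it contains $[g,g+w_j/2]$ for one of the six numbers

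$$g=c_{j,i}+s\,w_j/2,\qquad s\in\{-2,\dots,3\}.$$

Assign the edge to the gate with this $g$ and the range $[(i-9)H_j,(i+11)H_j]$. Property 1 follows.

For fixed $j$, a real number lies in this range for at most 21 values of $i$. Each $i$ gives at most six gates, which proves property 2. □

The algorithm does not know $T^*$ or its gates. They are used only in the analysis.

### 4.2 Partitioning the point set

For $S\subseteq P$ let $\mathrm{wd}(S)$ and $\mathrm{ht}(S)$ be the width and height of its bounding rectangle. Let $D(S)$ be the larger of the two.

We build a binary tree of subsets with root $P$, in the spirit of the split trees of Callahan and Kosaraju [4]. A set $S$ with at least two points is split as follows.

- If $\mathrm{wd}(S)\ge n\cdot\mathrm{ht}(S)$, cut it by a vertical line through a largest gap between consecutive $x$-coordinates.
- Otherwise cut it by a horizontal line through a largest gap between consecutive $y$-coordinates.

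In both cases the gap has length at least $D(S)/n^2$. In the first case it also has length at least $\mathrm{ht}(S)$.

An edge of $T^*$ *leaves* a node $S$ of the tree if exactly one of its endpoints lies in $S$. An edge of level $j$ is *long for $S$* if $w_j\ge8D(S)$, and *short for $S$* otherwise.

**Lemma 6.** *For every node $S$, the edges of $T^*$ that leave $S$ and are short for $S$ use at most $252(2t+10)$ gates.*

*Proof.* Let $e$ be such an edge, let $j$ be its level, and let $Y$ be the range of its gate. Let $S'\supseteq S$ be the node whose cut separates the endpoints of $e$.

The $\ell_\infty$-length of $e$ is at least $D(S')/n^2\ge D(S)/n^2$. It is also at most $20H_j$. Therefore

$$\frac{D(S)}{20rn^2}\le w_j<8D(S).$$

This leaves at most $1+\log_r(160rn^2)\le2t+10$ possible levels.

Let $I$ be the smallest interval containing the $y$-coordinates of $S$. We claim that $Y$ contains an endpoint of $I$. Note that $Y$ contains the heights of both endpoints of $e$, so it meets $I$.

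If $S'$ is cut horizontally, one endpoint of $e$ has its height outside $I$, and the claim follows. If $S'$ is cut vertically, the span of $e$ is at least $\mathrm{ht}(S')\ge|I|$. Then $|Y|=20H_j>|I|$, and the claim follows again.

By Lemma 5, each level thus contributes at most $2\cdot126$ gates. □

### 4.3 The dynamic program

We record a system of paths only by counting paths according to the labels of their ends. This technique is known from Hamiltonicity algorithms for graphs of bounded clique-width [8, 13]. Here the labels are not given in advance, so the program also enumerates them.

A *box* is a nonempty intersection of $P$ with an axis-parallel rectangle, possibly unbounded. There are at most $n^4$ boxes. Every node of the tree is a box, and so is every nonempty intersection of $P$ with a side of a gate. A *label* is a pair consisting of a color and a box.

A *partial solution* on a node $S$ is a partition of $S$ into alternately colored $K$-flat paths, together with a label on each path end. The label must consist of the color of the end vertex and a box containing that vertex. A path with one vertex has two ends, both at this vertex.

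The *signature* of a partial solution records, for each unordered pair of labels, how many paths have these labels at their ends. Its *width* is the number of distinct labels that occur.

Two ends *fit* if their labels are (source, $U$) and (sink, $U'$) for a $K$-flat pair $(U,U')$. We allow three operations.

- **Union:** combine partial solutions on the two children of $S$.
- **Enlarge:** replace the box at one end by a box containing it.
- **Join:** connect two fitting ends of different paths by an edge.

Each operation yields a partial solution. Moreover, two partial solutions with the same signature admit the same operations with the same resulting signatures. This is because their paths correspond bijectively with equal end labels.

Put $\kappa_0:=2+\lceil504(2t+10)\rceil$ and $\kappa:=3\kappa_0+2$.

> **Require:** a point set $P$ and an integer $r$
>
> **Ensure:** a $K$-flat tour, or failure
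>
> 1. Build the tree of Section 4.2.
> 2. At each leaf $\{v\}$, store the two partial solutions in which $v$ is a source or a sink and both ends have the box $\{v\}$.
> 3. At each inner node, from the bottom up, form all unions of solutions stored at its children. Close this collection under Enlarge and Join. Throughout, discard solutions of width above $\kappa$ and store only one solution per signature.
> 4. If a solution stored at the root is a single path with fitting ends, close it to a tour and return this tour. Otherwise report failure.

*Algorithm 1: Finding a flat tour.*

**Proposition 7.** *For rational $P$, Algorithm 1 runs in time $n^{O(t^2)}$ times a polynomial in the input length. Every tour it returns is $K$-flat. If $P$ has a $1$-flat tour, the algorithm does not fail.*

*Proof.* There are at most $(2n^4)^\kappa(n+1)^{\kappa^2}=n^{O(t^2)}$ signatures of width at most $\kappa$. Step 3 is a graph search on these signatures, which gives the running time. Every edge created joins fitting ends and is therefore $K$-flat.

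Now suppose that a $1$-flat tour exists, and take $T^*$ from Lemma 5. On a node $S\ne P$, the tour $T^*$ induces a system of paths. Their ends correspond to the edges leaving $S$.

Give such an end the box $S$ if its edge is long for $S$. Otherwise give it the box cut out by its side of the edge's gate. Call the result the *canonical solution* on $S$. By Lemma 6 its width is at most $\kappa_0$.

We show by induction that its signature is stored at $S$. At a leaf we have $D(S)=0$, so both edges are long and Step 2 applies.

Let $S$ have the children $S_1$ and $S_2$, and take the union of their canonical solutions. If an edge leaving $S_i$ is long for $S_i$, then property 1 of Lemma 5 shows that all of $S_i$ lies in the corresponding side of its gate. So every end either has its gate side as its box already, or can be enlarged to it.

Treat the edges of $T^*$ between $S_1$ and $S_2$ one at a time. Enlarge the two ends to the sides of the gate if necessary, and join them.

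Every remaining end belongs to some $S_i$ and to an edge $e$ leaving $S$. There are three cases.

- If $e$ is long for $S$, it is long for $S_i$. Enlarge the box $S_i$ to $S$.
- If $e$ is short for $S$ and long for $S_i$, enlarge the box $S_i$ to the gate side.
- If $e$ is short for $S_i$, it is short for $S$, and the label is already correct.

This produces the canonical solution on $S$. At every moment, all but at most two labels come from the canonical solutions on $S_1$, $S_2$ and $S$. So the width never exceeds $\kappa$, and the induction is complete.

At the root we proceed in the same way but omit the last Join. This leaves a single path with fitting ends. □

### 4.4 The approximation ratio

**Theorem 8.** *Let $P$ consist of an even number $n\ge4$ of rational points, and let $r$ be an integer with $2\le r\le n$. A tour $T$ with*

$$\widehat f(T)\le160\,rn\cdot\mathrm{OPT}(P)$$

*can be computed in time $n^{O((\log n/\log r)^2)}$ times a polynomial in the input length. In particular, there is a polynomial time $O(n^{1+\varepsilon})$-approximation for every fixed $\varepsilon>0$, and a quasi-polynomial time $O(n)$-approximation.*

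*Proof.* If $P$ is collinear, alternate between its two halves along the line. This tour has value $0$.

Otherwise, for every ordered pair $(a,b)$ of distinct points, apply the rational similarity

$$p\mapsto\bigl(\langle b-a,p\rangle,\ \det(b-a,p)\bigr).$$

It makes $b-a$ point along the positive $x$-axis. Consider every $\sigma\in(0,\infty)$ that is the absolute slope of a pair of points in these coordinates. Divide all $y$-coordinates by $\sigma$ and run Algorithm 1.

There are $O(n^4)$ runs. Return the tour of a successful run with the smallest $\sigma$, or any tour if all runs fail.

Let $Z:=\mathrm{OPT}(P)$. If $Z\ge1$, then every tour has value at most $\pi n\le\pi nZ$, and we are done.

Let $Z<1$, and let $(a,b)$ be an edge of an optimal tour, directed from source to sink. By Lemma 1 all its edges have directions within $Z/2$ of $b-a$. Their largest absolute slope $\sigma^*$ in the corresponding coordinates satisfies

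$$0<\sigma^*\le\tan(Z/2)\le Z.$$

In the run for $(a,b)$ and $\sigma^*$ the optimal tour is $1$-flat. By Proposition 7 this run succeeds.

The returned tour therefore comes from a run with $\sigma\le Z$. In the original coordinates, all its edge directions are within $\arctan(K\sigma)\le KZ$ of one direction. By Lemma 1 each inner angle is at most $2KZ=160rZ$, which proves the bound.

For the last statement take $r=\lceil n^\varepsilon\rceil$, assuming without loss of generality that $\varepsilon\le1$, and $r=2$. □

## 5 Worst case instances

The bound $2\pi$ in [2] is obtained by removing an arbitrary point, solving the odd instance, and inserting the point into an arbitrary edge. We show that it pays to remove a vertex of the convex hull and to choose the best edge. The proof measures angles by counting local extrema of projections, an idea that goes back to Milnor [11].

**Theorem 9.** *Every set $P$ of an even number $n\ge4$ of points in the plane satisfies*

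$$\mathrm{OPT}(P)\le2\pi-\frac{4\pi}{n+2}.$$

*For points in general position, a tour meeting this bound can be found in $O(n\log n)$ time on a real RAM that can evaluate angles.*

*Proof.* There are finitely many tours, and their values depend continuously on the points. So we may assume general position. Rotate $P$ so that it has a unique rightmost point $q$.

For $\psi\in\mathbb R$ define the *height* of a point $p$ as

$$h_\psi(p):=y(p)\cos\psi-x(p)\sin\psi.$$

A vertex of a tour is a *middle vertex* if its height lies strictly between the heights of its two neighbors. This happens exactly when the line of direction $\psi$ through the vertex separates the neighbors. Modulo $\pi$, these directions form an interval whose length is the inner angle. Writing $\mu_T(\psi)$ for the number of middle vertices, we obtain

$$\widehat f(T)=\int_0^\pi \mu_T(\psi)\,d\psi.\tag{6}$$

Unless $\psi$ is parallel to an edge, all other vertices are local extrema of the height, and their number is even.

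**The odd tour.** By [2, Theorem 5], the set $P\setminus\{q\}$ has a tour $T_0$ of value $\pi$. Its number of middle vertices is odd. By (6) it therefore has exactly one middle vertex $v(\psi)$ whenever $\psi$ is not parallel to an edge.

Thus the $n-1$ intervals of its vertices tile $\mathbb R/\pi\mathbb Z$. Their endpoints are the $n-1$ edge directions, which must be distinct. As $\psi$ passes the direction of an edge, $v(\psi)$ moves from one endpoint of this edge to the other.

The *lower edge* at $\psi$ is the edge from $v(\psi)$ to its lower neighbor. When $v(\psi)$ moves across an edge, the two endpoints also exchange their order of height. So this edge is the lower edge just before the move if and only if it is the lower edge just after it.

**Inserting $q$.** Let $T_e$ be the tour obtained by inserting $q$ into the edge $e$ of $T_0$. Inserting a term into a cyclic sequence does not decrease its number of local extrema. Since $T_0$ has $n-2$ extrema, $\mu_{T_e}\le2$ almost everywhere.

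Suppose that $e$ is the lower edge at $\psi$ and that $q$ is higher than $v(\psi)$. In $T_e$ the point $q$ is then a local maximum and $v(\psi)$ is a local minimum. All other vertices remain extrema, so

$$\mu_{T_e}(\psi)=0.\tag{7}$$

**The side on which $q$ lies.** The function $G(\psi):=h_\psi(q)-h_\psi(v(\psi))$ extends continuously to all $\psi$, and $G(\psi+\pi)=-G(\psi)$. Since $q$ is rightmost, $G(-\pi/2)>0>G(\pi/2)$.

At a zero $\psi\in(-\pi/2,\pi/2)$ we have $q-v(\psi)=\lambda(\cos\psi,\sin\psi)$ with $\lambda>0$. By general position $\psi$ is not an edge direction, and $G'(\psi)=-\lambda<0$. Hence there is exactly one such zero $\psi_0$, and $G>0$ on $(\psi_0-\pi,\psi_0)$.

**Counting lower edges.** The edge directions divide $(\psi_0-\pi,\psi_0)$ into $s\le n$ subintervals. There is a sequence $e_0,\dots,e_s$ of consecutive edges of $T_0$ such that the middle vertex on the $i$-th subinterval is incident with $e_{i-1}$ and $e_i$.

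Exactly one of these two is the lower edge. The status of $e_i$ is the same on the $i$-th and the $(i+1)$-st subinterval. So only every second member of the sequence is a lower edge, and there are at most $n/2+1$ of them.

Some edge $e$ is therefore the lower edge on a subset of $(\psi_0-\pi,\psi_0)$ of measure at least $\pi/(n/2+1)$. By (6) and (7),

$$\widehat f(T_e)\le2\left(\pi-\frac{\pi}{n/2+1}\right)=2\pi-\frac{4\pi}{n+2}.$$

The tour $T_0$ is constructed in $O(n\log n)$ time, and the best insertion is found in linear time. □

Let $W(n)$ be the supremum of $\mathrm{OPT}(P)$ over all $n$-point sets. Together with the lower bound for the regular $n$-gon [2, Theorem 7], Theorem 9 gives the following.

**Corollary 10.** *For every even $n\ge4$,*

$$2\pi-\frac{4\pi}{n}\le W(n)\le2\pi-\frac{4\pi}{n+2}.$$

*In particular, $W(n)=2\pi-4\pi/n+O(n^{-2})$.*

**Remark 11.** The upper bound is attained for $n=4$. For an equilateral triangle together with its center, every tour has the inner angles $2\pi/3$, $\pi/6$, $\pi/3$ and $\pi/6$. Hence $W(4)=4\pi/3$.

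## 6 Conclusions

Parity decides the complexity of the MaxAngle TSP. For odd $n$ an optimal tour is found in $O(n\log n)$ time. For even $n$ the sum of inner angles can be approximated in polynomial time within $O(n^{1+\varepsilon})$ but, unless P = NP, not within $n^{1-\varepsilon}$.

Three questions remain. We do not know whether the ratio $O(n)$ can be reached in polynomial time. Assuming P ≠ NP, the best additive error achievable in polynomial time lies between $\pi$ and $2\pi$, and its value is open. Finally, Corollary 10 does not determine $W(n)$ exactly for $n\ge6$. The regular polygon is not a worst case instance for $n=4$ and $n=6$ [2], and we have not decided whether it is one for larger $n$.
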